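\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\hT}{\widehat{T}}
\newcommand{\tT}{\widetilde{T}}
\newcommand{\tV}{\widetilde{V}}
\newcommand{\se}{\mathrm{se}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\Power}{\mathrm{Power}}
\newcommand{\Cm}{C_{\mathrm{mis}}}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{A Short Proof of FDR Control and Power Preservation for Nullstrap-DE, with an Explicit Finite-Sample Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of FDR Control for Nullstrap-DE}
\institute{}
\maketitle

\begin{abstract}
Differential expression (DE) analysis tests thousands of genes at once and must limit the false discovery rate (FDR) without losing power. The Nullstrap-DE procedure of Jiang, Wang, and Li chooses its threshold by comparing the original test statistics with statistics from synthetic null data. Their main theorem gives asymptotic FDR control and power tending to one, and its proof concentrates ratios of counts over two grids of thresholds. We give a short, self-contained proof. The excess of false discoveries over a multiple of the synthetic null count needs to be checked only at the statistics of non-DE genes, where one exponential moment bounds it. Jensen's inequality then yields a closed-form FDR bound, which implies the original one and improves its error term from $\log p/\sqrt{s}$ to $\sqrt{\log p/s}$ for $p$ genes, of which $s$ are DE. Like the original proof, ours uses a calibration condition on the synthetic null data. That condition is absent from the original theorem statement, and we show that the statement is false without it.
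\end{abstract}

\section{Introduction}

Differential expression (DE) analysis asks which genes respond to a change in biological condition. Because many genes are tested together, the reported list is usually required to have a small false discovery rate (FDR), the expected value of its false discovery proportion (FDP). Parametric methods such as DESeq2~\cite{deseq2} and edgeR~\cite{edger} can miss this target when their theoretical null distributions are inaccurate. Building on Nullstrap~\cite{nullstrap}, Jiang, Wang, and Li~\cite{jwl} proposed Nullstrap-DE as a remedy. It simulates data from a fitted null model, recomputes the test statistics, and takes the lowest threshold at which the synthetic exceedances number at most a fraction $q$ of the original ones. For $n$ samples, $p$ genes, $s$ DE genes, and estimation error $\gamma_{n,p}$, their main theorem \cite[Theorem~1]{jwl} gives
\begin{equation}\label{eq:original}
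\FDR\le q\Bigl(1+\frac{c_1\log p}{\sqrt{s}}+c_2\gamma_{n,p}\Bigr),
\qquad
\Power\ge 1-\frac{2}{p},
\end{equation}
provided that $\log p/\sqrt{s}\to0$.

The difficulty is that the threshold depends on the statistics being counted, while the null distributions vary from gene to gene. The proof in~\cite{jwl}, the only one we know, derives concentration bounds for two ratios of counts. It makes them uniform over $(p+1)^2$ pairs of grid points, rounds the threshold to both grids, and splits into cases according to the expected number of false discoveries. Since these bounds control relative errors, the proof also needs lower bounds on the counts at the random threshold. For this purpose it supposes that the estimated FDP there exceeds $q/2$ \cite[proof of Lemma~6]{jwl}.

Related guarantees have different hypotheses or conclusions. Finite-sample results for negative controls rest on exchangeability~\cite{gaozhao,lee} or group invariance~\cite{ignatiadis}, which data drawn from a fitted model need not have. For $p$-values that are valid only on average over the null hypotheses, the Benjamini--Hochberg procedure controls the FDR asymptotically under weak dependence~\cite{armstrong}. Under independence its FDR is at most $1.93q$, but can reach $7q/6$~\cite{barber}. Bounds that hold simultaneously over thresholds are developed in~\cite{kr,meah} and, for known heterogeneous null distributions, in~\cite{perier}.

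Here we prove~\eqref{eq:original} by bounding a \emph{difference} of counts. Raising a threshold to the next statistic of a non-DE gene keeps every false discovery and can only remove synthetic exceedances. A weighted difference of these two counts therefore needs to be bounded only at those statistics. At each of them, suitable weights make the exponential moments of the two counts cancel. The argument uses the inequality $1+u\le e^u$ and Jensen's inequality. It requires no grid, no tail bound, no lower bound on either null count, and no continuity of the null distributions.

The closest precedent is the work of Katsevich and Ramdas~\cite{kr}, who bound false discoveries by an affine function of their estimated number. The exponential transform and the balance between our two weights appear in their Lemma~1, which is proved by a martingale argument along an ordering of the hypotheses. We use two classical devices in place of the martingale: reducing a supremum to the sample points and conditioning on the point in question~\cite{dgl}, and bounding a maximum by the logarithm of a sum of exponentials \cite[Section~2.5]{blm}. Our contribution is to combine these ideas into a direct proof for Nullstrap-DE. The power argument is that of~\cite{jwl}, and we include it for completeness.

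Section~\ref{sec:methods} describes the procedure and its assumptions, including the conditions that~\cite{jwl} uses in its proof without listing them in its theorem. Section~\ref{sec:results} states the results. Complete proofs, which rely on none of the cited results, are in Supplementary Methods~\ref{supp:thm}--\ref{supp:prop}.

\section{Methods}\label{sec:methods}

\subsection{NB-GLM and the Nullstrap-DE Procedure}

As in the theory of~\cite{jwl}, we compare two conditions. The count of gene $j$ in sample $i$ follows a negative binomial generalized linear model (NB-GLM),
\[
Y_{ij}\overset{\mathrm{ind}}{\sim}\mathrm{NB}(\mu_{ij},\phi_j),
\qquad
\log\mu_{ij}=\log s_i+\alpha_j+x_i\beta_j+\mathbf{z}_i^\top\bm{\eta}_j,
\]
with variance $\mu_{ij}+\phi_j\mu_{ij}^2$, size factor $s_i$, condition $x_i\in\{0,1\}$, and covariates $\mathbf{z}_i$. Write $\cS_0=\{j:\beta_j=0\}$ and $\cS_1=\{j:\beta_j\ne0\}$. Throughout, $p\ge2$, $s=\#\cS_1\ge1$, and $q\in(0,1)$.

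Nullstrap-DE fits this model, sets every $\beta_j$ to zero, and draws independent synthetic counts using the remaining fitted parameters. It then refits each gene with the size factors and dispersions held fixed. The two fits give estimates $\hat\beta_j$ and $\tilde\beta_j$ and statistics
\[
\hT_j=|\hat\beta_j|/\se(\hat\beta_j),\qquad \tT_j=|\tilde\beta_j|/\se(\tilde\beta_j).
\]
For $t\ge0$, the numbers of discoveries, false discoveries, and synthetic exceedances are
\[
R(t)=\#\{j:\hT_j\ge t\},\quad
V(t)=\#\{j\in\cS_0:\hT_j\ge t\},\quad
\tV(t)=\#\{j:\tT_j\ge t\}.
\]

\begin{definition}[Nullstrap-DE threshold]
A number $t>0$ is admissible if $\tV(t)\le q\max\{R(t),1\}$. The threshold $\tau_q$ is the smallest admissible value among the $2p$ statistics, or $\infty$ if there is none. Gene $j$ is declared DE if $\hT_j\ge\tau_q$.
\end{definition}

Restricting to observed values ensures that the minimum is attained. The declared genes are exactly those whose statistics strictly exceed the infimum of all admissible $t$, in agreement with \cite[Algorithm~1]{jwl}. The quantities of interest are
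\[
\FDR=\Ex\left[\frac{V(\tau_q)}{\max\{R(\tau_q),1\}}\right],
\qquad
\Power=\Ex\left[\frac{R(\tau_q)-V(\tau_q)}{s}\right].
\]

\subsection{Assumptions}

The first three assumptions are those of \cite[Theorem~1]{jwl}. They say that the coefficients are estimated accurately, that the DE effects exceed the estimation error, and that the genes give independent statistics.

\begin{assumption}[Estimation accuracy]\label{as:est}
For some $L>l>0$ and $\gamma_{n,p}>0$, all $2p$ standard errors lie in $[l,L]$ with probability at least $1-p^{-1}$, and each of the events
\[
\max_j|\hat\beta_j-\beta_j|\le\gamma_{n,p},
\qquad
\max_j|\tilde\beta_j|\le\gamma_{n,p}
\]
has probability at least $1-p^{-2}$.
\end{assumption}

\begin{assumption}[Beta-min condition]\label{as:min}
Every $j\in\cS_1$ has $|\beta_j|\ge 2Ll^{-1}\gamma_{n,p}$.
\end{assumption}

\begin{assumption}[Independence]\label{as:ind}
The statistics $\hT_1,\dots,\hT_p$ are independent.
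\end{assumption}

In~\cite{jwl}, it is further required that $\gamma_{n,p}=O(\log p/\sqrt n)$ and $\gamma_{n,p}\to0$. Our bounds hold without these requirements. The last assumption records the two properties of the synthetic null data on which the original proof relies. Let $\cF$ be the $\sigma$-field generated by the original data and the parameter values used to simulate the synthetic counts.

\begin{assumption}[Synthetic null calibration]\label{as:cal}
Given $\cF$, the statistics $\tT_1,\dots,\tT_p$ are independent. Moreover, almost surely,
\begin{equation}\label{eq:cal}
\Ex\bigl[\tV(t)\mid\cF\bigr]\ge(1-\varepsilon)\,\Ex V(t)\qquad\text{for all }t>0,
\end{equation}
where $\varepsilon=\Cm\gamma_{n,p}$ for a constant $\Cm>0$.
\end{assumption}

The conditional independence holds by construction, because each gene is simulated and refitted separately. The original proof uses independence when it applies a Chernoff bound to $\tV(t)$. Condition~\eqref{eq:cal} is a rearrangement of the inequality displayed in the remark after Lemma~4 of~\cite{jwl}, with the same constant $\Cm$. That inequality is assumed there and invoked explicitly in the proof of their Theorem~1.

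\section{Results}\label{sec:results}

\subsection{Nullstrap-DE Satisfies an Explicit FDR Bound and Retains High Power}

Our main result holds for every $n$, $p$, and $s$.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:est}--\ref{as:cal}, $\Power\ge1-2/p$. If $\varepsilon<1$, then also
\begin{equation}\label{eq:main}
\FDR\le\frac{1}{1-\varepsilon}\left(\sqrt q+\sqrt{\frac{2\log(2p)}{s}}\right)^{2}+\frac2p .
\end{equation}
\end{theorem}

Thus the FDR is asymptotically at most $q$ whenever $\gamma_{n,p}\to0$ and $\log p/s\to0$, a weaker requirement than $\log p/\sqrt s\to0$. Expanding the square gives the original theorem.

\begin{corollary}[The guarantee of Jiang, Wang, and Li]\label{cor:original}
Under Assumptions~\ref{as:est}--\ref{as:cal}, the bounds~\eqref{eq:original} hold with $c_1=21/q$ and $c_2=2\Cm/q$. For fixed $q$, along any sequence with $\log p/\sqrt s\to0$ and $\gamma_{n,p}\to0$, they eventually hold with $c_1=1$ and $c_2=2\Cm$.
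\end{corollary}

\begin{remark}
The power statement in \cite[Theorem~1]{jwl} is printed with an equality sign. We read it as the lower bound in~\eqref{eq:original}, which is what their Lemma~5 states.
\end{remark}

\subsection{The Calibration Condition Cannot Be Omitted}

Assumptions~\ref{as:est}--\ref{as:ind} prevent the synthetic statistics from being too large, but allow them to be too small. As a result, they do not imply FDR control on their own.

\begin{proposition}\label{prop:need}
For every $q\in(0,1)$, there is a sequence of NB-GLMs and estimators for which $\FDR\to1$, although Assumptions~\ref{as:est}--\ref{as:ind} hold, all $2p$ statistics are independent, $\gamma_{n,p}=\log p/\sqrt n\to0$, and $\log p/\sqrt s\to0$.
\end{proposition}

\section{Discussion}

The proof separates the roles of the assumptions. Independence and calibration bound the false discoveries by the synthetic exceedances at all thresholds at once, up to a factor near one and an additive remainder. Estimation accuracy and the beta-min condition supply at least $s$ discoveries, which makes the remainder a small fraction of the reported list. The threshold never has to be located, and ties between statistics, which occur with count data, need no separate treatment.

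The result shares the limitations of the original theorem. Condition~\eqref{eq:cal} is a hypothesis about the fitted null model, and we do not verify it for DESeq2 or edgeR. These methods also share information across genes, so Assumption~\ref{as:ind} is an idealization for them. Establishing suitable versions of both conditions for the estimators used in practice is a natural next step.

\clearpage
\setcounter{section}{0}
\renewcommand\thesection{S\arabic{section}}
\renewcommand\thesubsection{S\arabic{section}.\arabic{subsection}}
\renewcommand\theHsection{S\arabic{section}}

\section{Supplementary Methods}

\subsection{Proof of Theorem~\ref{thm:main}}\label{supp:thm}

\subsubsection{Auxiliary Lemmas}
Lemma~\ref{lem:compare} compares false discoveries with synthetic exceedances at all thresholds. Lemma~\ref{lem:power} shows that every DE gene is declared with high probability. We use the fact that a sum $B$ of independent Bernoulli variables with means $\pi_i$ satisfies, for every real $\theta$,
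\begin{equation}\label{eq:mgf}
\Ex e^{\theta B}=\prod_i\bigl\{1+(e^\theta-1)\pi_i\bigr\}\le\exp\bigl\{(e^\theta-1)\,\Ex B\bigr\}.
\end{equation}

\begin{lemma}[Uniform comparison of counts]\label{lem:compare}
Suppose that Assumptions~\ref{as:ind} and~\ref{as:cal} hold with $\varepsilon<1$. For each $r>0$, there is a random variable $M\ge0$ with $\Ex M\le\log(2p)$ such that
\begin{equation}\label{eq:compare}
V(t)\le\frac{1+2/r}{1-\varepsilon}\,\bigl\{\tV(t)+rM\bigr\}\qquad\text{for all }t\ge0.
\end{equation}
\end{lemma}

\begin{proof}
Set $a=(1-\varepsilon)/(r+2)$ and $b=1/r$, and define
\[
D(t)=aV(t)-b\tV(t),\qquad
M=\log\Bigl(1+\sum_{j\in\cS_0}e^{D(\hT_j)}\Bigr).
\]
If $V(t)=0$, then $D(t)\le0$. Otherwise, raise $t$ to the smallest $\hT_j\ge t$ with $j\in\cS_0$. This leaves $V$ unchanged and does not increase $\tV$, so $D(t)\le D(\hT_j)$. In both cases $D(t)\le M$, which is~\eqref{eq:compare}.

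It remains to bound $\Ex M$. The inequalities $e^a\le1/(1-a)$ and $e^{-b}\le1/(1+b)$ give $e^a\le2$ and
\begin{equation}\label{eq:balance}
e^a-1\le\frac{1-\varepsilon}{r+1}\le(1-\varepsilon)(1-e^{-b}).
\end{equation}
Let $v(t)=\Ex V(t)$, a deterministic function. Condition~\eqref{eq:cal} also holds at $t=0$, since $\tV(0)=p$. Applying~\eqref{eq:mgf} given $\cF$, and then~\eqref{eq:cal} and~\eqref{eq:balance}, we obtain
\[
\Ex\bigl[e^{-b\tV(t)}\mid\cF\bigr]\le\exp\{-(e^a-1)v(t)\}\qquad\text{for all }t\ge0.
\]
Fix $j\in\cS_0$. Given $\cF$, both $\hT_j$ and $V(\hT_j)$ are constants, so
\[
\Ex e^{D(\hT_j)}\le\Ex\exp\bigl\{aV(\hT_j)-(e^a-1)v(\hT_j)\bigr\}.
\]
On the right, condition on $\hT_j=t$ alone. By Assumption~\ref{as:ind}, $V(t)-1$ is then a sum of independent Bernoulli variables, one for each other gene in $\cS_0$, and its mean is at most $v(t)$. By~\eqref{eq:mgf}, the right side is therefore at most $e^a\le2$. Jensen's inequality now gives $\Ex M\le\log\{1+2(p-s)\}\le\log(2p)$.
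\qed
\end{proof}

\begin{lemma}[Recovery of the DE genes]\label{lem:power}
Under Assumptions~\ref{as:est} and~\ref{as:min}, there is an event $\cG$ with $\pr(\cG^c)\le2/p$ on which every gene in $\cS_1$ is declared DE.
\end{lemma}

\begin{proof}
Let $\cG$ be the intersection of the three events in Assumption~\ref{as:est}, so that $\pr(\cG^c)\le p^{-1}+2p^{-2}\le2/p$. On $\cG$, since $L>l$,
\[
t^*:=\min_{j\in\cS_1}\hT_j\ \ge\ \frac{(2L/l-1)\gamma_{n,p}}{L}\ >\ \frac{\gamma_{n,p}}{l}\ \ge\ \max_j\tT_j .
\]
Hence $\tV(t^*)=0$. The observed value $t^*$ is thus admissible, and $\tau_q\le t^*$.
\qed
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}
Lemma~\ref{lem:power} gives $\Power\ge\pr(\cG)\ge1-2/p$. On $\cG$ we have $R(\tau_q)\ge s$ and $\tV(\tau_q)\le qR(\tau_q)$, so Lemma~\ref{lem:compare} yields
\[
\frac{V(\tau_q)}{R(\tau_q)}\le\frac{1+2/r}{1-\varepsilon}\Bigl(q+\frac{rM}{s}\Bigr).
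\]
Off $\cG$, the FDP is at most one. Put $\Delta=\sqrt{2\log(2p)/s}$ and choose $r=2\sqrt q/\Delta$. Taking expectations,
\[
\FDR\le\frac{1+2/r}{1-\varepsilon}\Bigl(q+\frac{r\Delta^2}{2}\Bigr)+\frac2p
=\frac{(\sqrt q+\Delta)^2}{1-\varepsilon}+\frac2p,
\]
which is~\eqref{eq:main}.
\qed

\begin{remark}
Since~\eqref{eq:cal} involves estimated parameters, one may prefer to assume it only on an event $\mathcal{C}\in\cF$. In that case, multiply the sum defining $M$ by the indicator of $\mathcal{C}$. The same calculation gives $\Ex M\le\log(2p)$, and~\eqref{eq:compare} holds on $\mathcal{C}$. Thus~\eqref{eq:main} holds with $\pr(\mathcal{C}^c)$ added to its right side.
\end{remark}

\subsection{Proof of Corollary~\ref{cor:original}}\label{supp:cor}

The first claim is that $\FDR\le q+21\log p/\sqrt s+2\varepsilon$. Since $p\ge2$,
\[
\Delta\le2\sqrt{\log p/s}\le3\log p/\sqrt s .
\]
The claim is therefore trivial unless $\Delta\le1$ and $\varepsilon\le1/2$. In that case,
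\[
(\sqrt q+\Delta)^2\le q+3\Delta,\qquad
\frac1{1-\varepsilon}\le1+2\varepsilon\le2,\qquad
\frac2p\le\Delta^2\le\Delta,
\]
so~\eqref{eq:main} gives $\FDR\le q(1+2\varepsilon)+7\Delta$, which suffices. For the second claim, $\log p/\sqrt s\to0$ forces $p\ge s\to\infty$, and hence $\Delta=o(\log p/\sqrt s)$. Eventually the same bound applies and $7\Delta\le q\log p/\sqrt s$.
\qed

\subsection{Proof of Proposition~\ref{prop:need}}\label{supp:prop}

We let the fitted null model understate the dispersion. Take two groups of $n/2$ samples, unit size factors, no covariates, $\alpha_j=0$, and $\phi_j=3$. Let $\beta_j=1$ for $s=\lceil\sqrt p\,\rceil$ genes and $\beta_j=0$ for the rest. Generate the synthetic counts with $\hat s_i=1$, $\hat\alpha_j=0$, and $\hat\phi_j=1$. In both datasets, estimate $\beta_j$ by the log ratio of the two group totals, each increased by one. Set all standard errors to one, which gives the coefficient-magnitude statistic used for edgeR in~\cite{jwl}. All $2p$ statistics are then independent.

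Fix $p$ and let $n\to\infty$. By the central limit theorem and the delta method, $\sqrt n(\hat\beta_j-\beta_j)$ has a centered normal limit, with variance $16$ for $j\in\cS_0$ and $14+2/e<16$ for $j\in\cS_1$. Likewise, $\sqrt n\,\tilde\beta_j$ has limit $N(0,8)$. With $\gamma_{n,p}=\log p/\sqrt n$, each of the two estimation events in Assumption~\ref{as:est} thus has limiting failure probability at most $2p\exp\{-(\log p)^2/32\}$. This is less than $p^{-2}$ for large $p$.

Choose $z>0$, independently of $p$, so large that
\[
\tilde\pi:=\pr\{|N(0,8)|\ge z\}<q\pi,
\qquad\text{where }\pi:=\pr\{|N(0,16)|\ge z\},
\]
and put $t=z/\sqrt n$. For each large $p$, take an even $n=n(p)$ so large that both failure probabilities are below $p^{-2}$, that $\gamma_{n,p}\le1/p$, and that
\[
|\pr(\hT_j\ge t)-\pi|\le1/p\quad(j\in\cS_0),
\qquad
|\pr(\tT_j\ge t)-\tilde\pi|\le1/p\quad(1\le j\le p).
\]
Then Assumptions~\ref{as:est}--\ref{as:ind} hold with $l=1$ and $L=2$, and $\log p/\sqrt s\to0$.

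By Chebyshev's inequality, $V(t)/p\to\pi$ and $\tV(t)/p\to\tilde\pi$ in probability. Since $R(t)\ge V(t)$, the number $t$ is admissible with probability tending to one. When it is, every gene with $\hT_j\ge t$ is declared DE, so the FDP is at least $V(t)/\{V(t)+s\}$. This ratio tends to one in probability, and hence $\FDR\to1$.
\qed

\end{document}
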